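# Poisson Parameter Estimation Has No Stein Effect Under $L^1$ Loss: The Critical Dimension for Every $L^p$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every $p\ge1$ and every dimension $d$, whether the vector of counts is an admissible estimator of $d$ Poisson parameters under $L^p$ loss. For $p=2$ it is classical that this holds exactly when $d\le2$. We prove that for $p=1$ it holds in every dimension, so Stein's paradox does not occur. For $1<p<2$ it holds only when $d=1$, and for $p>2$ it never holds. Both admissibility proofs rest on linearity-inducing priors. For $p=1$ the prior lives on the integers. For $1<p<2$ we construct a smooth one, which also yields proper priors whose optimal $L^p$ estimator is exactly $ay+b$, for all $0<a<1$ and $b>0$.

## I. Introduction

Let $Y=(Y_1,\dots,Y_d)$ be independent counts with unknown parameters $x\in[0,\infty)^d$, each following the Poisson law
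$$P(y|x)=\frac{x^y e^{-x}}{y!},\qquad y\in\mathbb N_0,$$
where $0^0=1$. For $p\ge1$, the $L^p$ risk of an estimator $\widehat X:\mathbb N_0^d\to\mathbb R^d$ is
$$R_p(x,\widehat X)=\mathbb E_x\sum_{i=1}^d|\widehat X_i(Y)-x_i|^p .$$
An estimator is *admissible* if no other has risk at most as large everywhere and smaller somewhere. We ask when the maximum likelihood estimator $Y$ is admissible.

Under Gaussian noise and $L^2$ loss, Stein [2] showed that the observation is inadmissible for $d\ge3$. Brown [3] extended this to wide classes of location families and losses. Under Poisson noise and $L^2$ loss, Peng [4] proved that $Y$ is admissible if and only if $d\le2$. Under normalized squared error, $Y$ is inadmissible already for $d=2$ [5]. There is a detailed theory for quadratic losses [6]–[8], and there are results for entropy loss [9]. It is also known that parameter-dependent weights can move the critical dimension [10], and that the Stein effect cannot arise from independent problems with finite sample spaces [11]. We are not aware of an earlier determination of the Poisson critical dimension for any $p\ne2$.

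One obstacle is that an admissibility proof needs a prior whose Bayesian estimator is linear. For $p=2$ the conjugate priors serve [12], but they have no such exact property for other exponents. Under Gaussian noise, linearity of optimal $L^p$ estimators was studied in [13]. Under Poisson noise, Barnes, Dytso and Poor [1] obtained the conditional median $ay+b$ for $0<a<1/e$ and $b>0$, by placing the atoms of the prior at the values of the estimator. They left other losses for future work.

### A. Paper Outline and Contribution

We settle the admissibility of $Y$ for all $p\ge1$ and all $d$. For $p=1$ we borrow the placement of atoms from [1] and use it at slope one. We choose weights for which the median inequalities are strict, so that the estimator does not move when the prior is slightly tilted. For $1<p<2$ we construct linearity-inducing priors by a different method, based on complete monotonicity. In both cases we pass from priors to admissibility by Blyth's method [14]; see also [15].

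Section II states the results, Section III proves them, and Section IV gives examples.

## II. Main Results

**Theorem 1.** *The estimator $Y$ is admissible under $L^p$ loss in exactly the following dimensions.*

| Exponent | $p=1$ | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|
| Dimensions | every $d$ | $d=1$ | $d\le2$ | none |

*Moreover, if $R_1(x,\widehat X)\le R_1(x,Y)$ for all $x$, then $\widehat X=Y$.*

The column $p=2$ is Peng's theorem [4], and we prove the other three. The $L^1$ result extends to infinitely many parameters.

**Corollary 1.** *For a Poisson process on a countable set with unknown finite intensity measure, the observed counting measure is admissible under total variation loss.*

*Proof.* Suppose $\widehat X$ has risk at most that of $Y$. Consider intensities supported on a finite set $S$, outside which $Y$ makes no error. Theorem 1 gives $\widehat X_i(y)=y_i$ for all $i\in S$ and all $y$ supported on $S$. The set $S$ is arbitrary, and $Y$ has finite support almost surely. ∎

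For $p>1$, write $\psi(v)=|v|^{p-1}\operatorname{sgn}v$. The next theorem supplies the prior for the second column.

**Theorem 2.** *Let $1<p<2$. There is a completely monotone function $f:(0,\infty)\to(0,\infty)$ such that, for every real $y>0$, the function $x^ye^{-x}f(x)$ is integrable and*
$$\int_0^\infty\psi(y-x)\,x^ye^{-x}f(x)\,dx=0. \tag{1}$$
*Moreover, $f(x)=O(x^{-\gamma})$ as $x\to\infty$ for every $\gamma<(p+1)/3$.*

**Corollary 2.** *Let $1<p<2$, $0<a<1$ and $b>0$. Then*
$$f_X(x)\propto x^{b/a}e^{-(1-a)x/a}f(x/a) \tag{2}$$
*is a probability density, and its optimal $L^p$ estimator is $ay+b$ for all $y\in\mathbb N_0$.*

*Proof.* The function (2) is integrable near $0$ by Theorem 2 with $y=b/a$. It decays exponentially because $f$ is nonincreasing. The posterior loss is strictly convex. After the substitution $x=aw$, its first-order condition at $ay+b$ is (1) with $y+b/a$ in place of $y$. ∎

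The negative parts of Theorem 1 come from the following estimators. In higher dimensions the remaining coordinates are left unchanged.

**Theorem 3.**

*(a) Let $p>2$ and $d=1$. There are $K\in\mathbb N$ and $\varepsilon>0$ such that $Y-\varepsilon1_{Y\ge K}$ dominates $Y$.*

*(b) Let $1<p<2$ and $d=2$. There are $K,L,M\in\mathbb N$ and $\varepsilon>0$ such that $Y$ is dominated by*
$$\widehat X_i=Y_i-\varepsilon\Big(\frac{Y_i}{M+Y_1+Y_2}\Big)^{1-p/2}1_{Y_i\ge K}\,1_{Y_{3-i}\ge L},\qquad i=1,2. \tag{3}$$

*In both cases the improvement is strict whenever all parameters are positive.*

## III. Proofs

Throughout, $c$ and $C$ denote positive constants that may depend on $p$ and may change from line to line.

### A. A Lattice Prior With Conditional Median $y$

Define an infinite measure on $\mathbb N_0$, and its tilts, by
$$\pi(0)=1,\qquad \pi(k)=\frac1k\quad(k\ge1),\qquad \pi_\varepsilon(k)=e^{-\varepsilon k}\pi(k)\quad(0\le\varepsilon\le1).$$
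The unnormalized posterior $L^1$ loss is
$$\rho_y^\varepsilon(t)=\sum_k|t-k|\,P(y|k)\,\pi_\varepsilon(k).$$

**Lemma 1.** *For every $y\in\mathbb N_0$, the unique minimizer of $\rho^0_y$ is $y$. Moreover, as $\varepsilon\downarrow0$,*
$$\Delta_\varepsilon:=\sum_{y\ge0}\big[\rho_y^\varepsilon(y)-\min\rho_y^\varepsilon\big]=O(\sqrt\varepsilon). \tag{4}$$

*Proof.* For the first claim we need the posterior probabilities of $X<y$ and of $X>y$ to be strictly below $1/2$. For $y\le5$, the closed forms of $\sum_{k\ge1}k^{y-1}e^{-k}$ give the following values, to three decimals.

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $X<y$ | 0 | 0 | .400 | .456 | .465 | .469 |
| $X>y$ | .314 | .368 | .306 | .319 | .340 | .356 |

Now let $y\ge6$. Put $n=y-1$, $u=1+\varepsilon$, $w(x)=x^ne^{-ux}1_{x>0}$ and $w^*=\max w=w(n/u)$. The slope of $y!\,\rho_y^\varepsilon$ on $(j,j+1)$ is
$$D(j)=\sum_{k\le j}w(k)-\sum_{k>j}w(k).$$
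The median of a unit-rate gamma law of shape $y$ lies between $y-\frac13$ and $y$ [16]. Hence the median $\mu$ of the density proportional to $w$ satisfies
$$(y-\tfrac13)/u\le\mu\le y/u. \tag{5}$$

The extrema of $w'$ occur at $(n\pm\sqrt n)/u$, where $|w'|\le uw^*/(\sqrt n\pm1)$. Thus $\int|w''|\le4uw^*\sqrt n/(n-1)$. On a unit interval, the midpoint rule has error at most $\frac18$ of the integral of $|w''|$ over that interval. Therefore
$$\Big|D(j)-2\int_\mu^{j+1/2}w\Big|\le\frac{u\sqrt n}{2(n-1)}\,w^* . \tag{6}$$

Take $u=1$. Since $n\ge5$, the right side of (6) is below $0.28w^*$. Also $w(n+v)\ge w^*e^{-v^2/(2n)}$ for $v\ge0$. By (5),
$$2\int_{y-1/2}^{\mu}w\ge\tfrac13e^{-2/45}w^*>0.31w^*,\qquad 2\int_\mu^{y+1/2}w\ge e^{-9/40}w^*>0.79w^*.$$
So $D(y-1)<0<D(y)$, which proves the first claim.

For (4), choose $y_0$ so that, for all $y\ge y_0$ and $u\in[1,2]$, we have $w\ge w^*/2$ on $[\mu-1,\mu+1]$ and the right side of (6) is below $w^*/12$. For such $y$,
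$$D(j)\text{ has the sign of }j+\tfrac12-\mu\quad\text{whenever }|j+\tfrac12-\mu|\ge\tfrac1{12}. \tag{7}$$
Let $\varepsilon$ be small, and consider three ranges of $y$.

- If $y<y_0$, the strict inequalities at $\varepsilon=0$ persist by continuity, so $y$ minimizes $\rho_y^\varepsilon$.
- If $y_0\le y\le1/(12\varepsilon)$, then (5) gives $y-\frac5{12}\le\mu\le y$. By (7), $y$ is again the minimizer.
- If $y>1/(12\varepsilon)$, then (7) places a minimizer within distance $1$ of $\mu$, and $|y-\mu|\le\varepsilon y+\frac13$. By (6), $|D|\le C(1+\varepsilon y)w^*$ between that minimizer and $y$.

In the last range, Stirling's formula gives
$$\rho_y^\varepsilon(y)-\min\rho_y^\varepsilon\le C(1+\varepsilon y)^2\frac{w^*}{y!}\le C\frac{(1+\varepsilon y)^2}{(1+\varepsilon)^{y}}\,y^{-3/2}\le Cy^{-3/2}.$$
Summing over $y>1/(12\varepsilon)$ proves (4). ∎

### B. Proof of Theorem 1 for $p=1$

Suppose that $R_1(\cdot,\widehat X)\le R_1(\cdot,Y)$. Let $m_\varepsilon(y)=\sum_kP(y|k)\pi_\varepsilon(k)$. For $\varepsilon>0$, its total mass is
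$$|\pi_\varepsilon|=1-\log(1-e^{-\varepsilon}).$$
The integrated risk of $\widehat X$ under $\pi_\varepsilon^{\otimes d}$ is
$$\sum_{i=1}^d\ \sum_{y\in\mathbb N_0^d}\rho_{y_i}^\varepsilon\big(\widehat X_i(y)\big)\prod_{j\ne i}m_\varepsilon(y_j).$$
It is at most the integrated risk of $Y$, which is finite. In both integrated risks, subtract $\min\rho^\varepsilon_{y_i}$ from each factor $\rho^\varepsilon_{y_i}(\cdot)$. All terms remain nonnegative, and those for $Y$ sum to $d|\pi_\varepsilon|^{d-1}\Delta_\varepsilon$. Hence, for each fixed $i$ and $y$,
$$\big[\rho_{y_i}^\varepsilon(\widehat X_i(y))-\rho^\varepsilon_{y_i}(y_i)\big]\prod_{j\ne i}m_\varepsilon(y_j)\le d\,|\pi_\varepsilon|^{d-1}\Delta_\varepsilon=O\Big(\sqrt\varepsilon\,\log^{d-1}\frac1\varepsilon\Big).$$
Letting $\varepsilon\downarrow0$ gives $\rho^0_{y_i}(\widehat X_i(y))\le\rho^0_{y_i}(y_i)$. By Lemma 1, $\widehat X_i(y)=y_i$. ∎

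### C. Two Expansions

From now on $p>1$. Let $N$ be standard normal with density $\varphi$, and put
$$\kappa=\mathbb E|N|^p=\mathbb E\psi'(N),\qquad\text{so that}\qquad\mathbb E|N|^{p+2}=(p+1)\kappa.$$
Let $J(z)=z-1-\log z$. For real $y>0$, let $Z_y$ have density proportional to $e^{-yJ(z)}$ on $(0,\infty)$. This is the gamma law with shape $y+1$ and rate $y$.

**Lemma 2.** *(a) For $0\le s<1$ and a single count $Y$, as $x\to\infty$,*
$$\mathbb E_x[\psi(Y-x)Y^s]=\kappa x^{s+p/2-1}\Big(s+\frac{p-2}6+o(1)\Big),\qquad \mathbb E_x[|Y-x|^pY^s]\sim\kappa x^{s+p/2}.$$
*(b) For $1<p<2$, as $y\to\infty$,*
$$\mathbb E\psi(Z_y-1)\sim\frac{p+1}3\,\kappa y^{-p/2},\qquad \sup_u\mathbb E\psi'(u-Z_y)\le(\kappa+o(1))\,y^{1-p/2}.$$

*Proof.* (a) Put $\eta=x^{-1/2}$ and $v=\eta(y-x)$. For $|v|\le x^{1/10}$, Stirling's formula gives
$$y^sP(y|x)=x^s\eta\,\varphi(v)\Big[1+\eta\Big(sv+\frac{v^3-3v}6\Big)+O\big(\eta^2(1+v^6)\big)\Big].$$
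By the Chernoff bound, the other values of $y$ contribute less than any power of $x$.

If $F$ is absolutely continuous with $F,F'\in L^1$, and $\{\cdot\}$ denotes the fractional part, then
$$\eta\sum_{j\in\mathbb Z}F(v_0+j\eta)-\int F=\eta\int\Big(\Big\{\frac{v-v_0}\eta\Big\}-\frac12\Big)F'(v)\,dv=o(\eta), \tag{8}$$
uniformly in $v_0$. The last step follows by approximating $F'$ in $L^1$ by step functions.

Since $p>1$, (8) applies to $\psi\varphi$ times any polynomial. As $\int\psi\varphi=0$, the first expectation equals
$$x^{s+(p-1)/2}\,\eta\,\Big(\mathbb E\Big[\psi(N)\Big(sN+\frac{N^3-3N}6\Big)\Big]+o(1)\Big),$$
which is the stated expression. The second expectation needs only the leading term.

(b) The density of $W=\sqrt y(Z_y-1)$ is log-concave. For $|v|\le y^{1/10}$ it equals
$$\varphi(v)\Big[1+\frac{v^3}{3\sqrt y}+O\Big(\frac{1+v^6}y\Big)\Big],$$
and log-concavity makes the tails negligible. This gives the first claim.

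It also shows that the density tends to $\varphi$ uniformly and in $L^1$. Since $\psi'\in L^1+L^\infty$, we get $\mathbb E\psi'(t-W)\to\mathbb E\psi'(t-N)$ uniformly in $t$. The limit is largest at $t=0$, because $\psi'$ and $\varphi$ are even and decreasing on $(0,\infty)$. Rescaling gives the second claim. ∎

### D. A Complete Monotonicity Property

Let $1<p<2$. For $y>0$ and $\tau\ge0$, define
$$B_y(\tau)=\mathbb E\psi(e^\tau-Z_y).$$
This function is continuous and increasing in $\tau$. Since $|\psi(v)-\psi(v')|\le2|v-v'|^{p-1}$,
$$|\psi(e^\tau-1)-B_y(\tau)|\le2\,\mathbb E|Z_y-1|^{p-1}. \tag{9}$$

We use two classical facts.

- By Bernstein's theorem [17, Ch. XIII], the completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures on $[0,\infty)$. The class is closed under products, and under mixtures and pointwise limits when these are finite.
- By Kaluza's theorem [18], if $k_n>0$ and $k_n^2\le k_{n-1}k_{n+1}$, then $k_0/\sum_{n\ge0}k_nz^n=1-\sum_{n\ge1}e_nz^n$ with all $e_n\ge0$.

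**Lemma 3.** *For every $\tau>0$, the function $y\mapsto\psi(e^\tau-1)-B_y(\tau)$ is completely monotone.*

*Proof.* **Step 1: the level sets of $J$.** For $h>0$, let
$$\chi(h)=h\coth h,\qquad \ell(h)=\frac{\chi(h)-1}h,\qquad z_\pm=\chi(h)\pm h=\frac{he^{\pm h}}{\sinh h}.$$
We have $\ell(0+)=0$ and $\ell'=h^{-2}-\sinh^{-2}h>0$. The standard inequality $(\sinh h/h)^3>\cosh h$ gives $\ell''<0$, so $\ell/h$ decreases. Hence
$$\chi''=2\,\frac{\ell}{h}\Big(\frac h{\sinh h}\Big)^2$$
is positive and decreasing. Since $\chi$ is convex, with $\chi(0+)=1$ and $\chi'(\infty)=1$, we get $0<\ell\le\chi'<1$.

As $h$ grows, $z_+$ increases from $1$ to $\infty$ and $z_-$ decreases from $1$ to $0$. Moreover,
$$J(z_+)=J(z_-)=\xi(h):=\chi(h)-1+\log\frac{\sinh h}h.$$
Here $\xi'=\chi'+\ell$ is positive and increasing, and $\xi''$ is positive and decreasing. Define $k$ by $k(\xi(h))=1/\xi'(h)$. Its logarithmic derivative is $-\xi''/(\xi')^2$, which is negative and increasing. So $k$ is decreasing and log-convex.

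**Step 2: tail ratios.** For $t>0$, we claim that
$$\Theta_t(y)=\frac{\int_t^\infty e^{-y\xi}k(\xi)\,d\xi}{\int_0^\infty e^{-y\xi}k(\xi)\,d\xi}$$
is completely monotone. The denominator is $\frac12\int e^{-yJ}<\infty$.

Apply Kaluza's theorem to $k_n=k((n+1)\eta)$, where $\eta>0$. Comparing coefficients gives $e_n\le k_n/k_0\le1$, so the series converge for $|z|<1$. With $m=\lceil t/\eta\rceil$,
$$\frac{\sum_{n\ge m}k_nz^n}{\sum_{n\ge0}k_nz^n}=1-\frac1{k_0}\Big(\sum_{n<m}k_nz^n\Big)\Big(1-\sum_{n\ge1}e_nz^n\Big).$$
The left side has no terms of degree below $m$. On the right side, the coefficients of degree at least $m$ are nonnegative. So at $z=e^{-\eta y}$ the ratio is completely monotone in $y$. It tends to $\Theta_t(y)$ as $\eta\downarrow0$, because $e^{-y\xi}k(\xi)$ is decreasing and integrable. This proves the claim.

**Step 3: a monotone integrand.** Put $u=e^\tau>1$. Substituting $z=z_\pm(h)$ on the two sides of $1$ gives
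$$B_y(\tau)=\frac{\int_0^\infty H(h)e^{-y\xi(h)}dh}{\int_0^\infty e^{-y\xi(h)}dh},\qquad 2H=(1+\chi')\psi(u-z_+)+(1-\chi')\psi(u-z_-).$$
The function $H$ is locally absolutely continuous, with $H(0)=\psi(u-1)$. Except at the point where $z_+=u$,
$$2H'=\chi''\big[\psi(u-z_+)-\psi(u-z_-)\big]-(1+\chi')^2\psi'(u-z_+)+(1-\chi')^2\psi'(u-z_-).$$
The first term is negative. Considering $u\ge z_+$ and $1<u<z_+$ separately, we find
$$\frac{|u-z_+|}{u-z_-}\le\frac{z_+-1}{1-z_-}=\frac{1+\ell}{1-\ell}\le\frac{1+\chi'}{1-\chi'}.$$
Since $0<2-p<2$, it follows that
$$\frac{\psi'(u-z_-)}{\psi'(u-z_+)}=\Big(\frac{|u-z_+|}{u-z_-}\Big)^{2-p}\le\Big(\frac{1+\chi'}{1-\chi'}\Big)^2.$$
Thus $H'\le0$. By Tonelli's theorem,
$$\psi(u-1)-B_y(\tau)=\int_0^\infty\big(-H'(h)\big)\,\Theta_{\xi(h)}(y)\,dh.$$
This is a mixture of completely monotone functions, and it is finite by (9). ∎

### E. Proof of Theorem 2

For a positive measure $r$ on $[0,\infty)$, set
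$$f(x)=\int e^{p\tau}e^{-(e^\tau-1)x}\,r(d\tau),\qquad q_r(y)=\int e^{(p-1-y)\tau}\,r(d\tau). \tag{10}$$
Suppose $q_r(y)<\infty$ for all $y>0$. Then $f$ is finite and completely monotone, and the substitution $x=yze^{-\tau}$ gives
$$\int\frac{x^ye^{-x}}{\Gamma(y+1)}f\,dx=q_r(y),\qquad \int\psi(y-x)\frac{x^ye^{-x}}{\Gamma(y+1)}f\,dx=y^{p-1}\int B_y(\tau)e^{-y\tau}\,r(d\tau). \tag{11}$$
So we need a nonzero $r$ with $q_r$ finite and
$$\int B_y(\tau)e^{-y\tau}\,r(d\tau)=0,\qquad y>0. \tag{12}$$

**Step 1: an approximate solution.** Fix $0<\varepsilon\le1$, and let $r_0$ be the unit mass at $\varepsilon$. We construct positive measures $r_j$ on $[\varepsilon,\infty)$ for which
$$I_j(y)=\int\psi(e^\tau-1)e^{-y\tau}\,r_j(d\tau)$$
is finite for all $y>0$. Given $r_j$, Lemma 3 and (9) show that
$$\int\big[\psi(e^\tau-1)-B_y(\tau)\big]e^{-y\tau}\,r_j(d\tau)$$
is $e^{-y\varepsilon}$ times a completely monotone function. It is therefore the Laplace transform of a positive measure on $[\varepsilon,\infty)$. We define $r_{j+1}$ by writing that measure as $\psi(e^\tau-1)\,r_{j+1}(d\tau)$. Telescoping gives
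$$\int B_y(\tau)e^{-y\tau}\,(r_0+\dots+r_n)(d\tau)=I_0(y)-I_{n+1}(y)\le I_0(y). \tag{13}$$

By (9), $B_y(\varepsilon)>0$ for some large $y$. Since $B_y$ is increasing, (13) shows that $r^\varepsilon=\sum_jr_j$ is locally finite.

Also by (9), for each $y>0$ there are constants $C_y,T_y$, independent of $\varepsilon$, such that
$$\tfrac12e^{(p-1)\tau}-C_y1_{\tau\le T_y}\le B_y(\tau)\le C_ye^{(p-1)\tau}.$$
Inserting the lower bound in (13) yields
$$\tfrac12q_{r^\varepsilon}(y)\le I_0(y)+C_y\,r^\varepsilon([0,T_y])<\infty. \tag{14}$$
Hence $\sum_jI_j(y)\le q_{r^\varepsilon}(y)<\infty$. Letting $n\to\infty$ in (13), we obtain
$$\int B_y(\tau)e^{-y\tau}\,r^\varepsilon(d\tau)=\psi(e^\varepsilon-1)e^{-y\varepsilon}. \tag{15}$$

**Step 2: the limit.** Let $\bar r^\varepsilon=r^\varepsilon/q_{r^\varepsilon}(1)$. The denominator is at least $e^{-1}$, because $r^\varepsilon\ge r_0$. We have $\bar r^\varepsilon([0,T])\le e^T$, so (14) bounds $q_{\bar r^\varepsilon}(y)$ uniformly in $\varepsilon$, for each $y>0$.

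Take a vague limit $r$ on $[0,\infty)$ along a sequence $\varepsilon\downarrow0$. The bound at $y/2$ controls the tails of the integrals at $y$ uniformly. So $q_r$ is finite, $q_r(1)=1$, and (15) becomes (12). This proves (1).

**Step 3: the tail.** Fix $0<\gamma<(p+1)/3$. We have
$$B_y(\tau)\le-\mathbb E\psi(Z_y-1)+(e^\tau-1)\sup_u\mathbb E\psi'(u-Z_y).$$
Insert this in (12) and apply Lemma 2(b). With $\Lambda(y)=\int e^{-y\tau}r(d\tau)$, we obtain
$$\Lambda(y-1)-\Lambda(y)\ge\frac\gamma y\,\Lambda(y)$$
for all large $y$. Hence $\Lambda(y)=O(y^{-\gamma})$. Since $f$ is nonincreasing, (11) gives
$$f(y)\,\mathbb P(Z_y\le1)\le q_r(y)\le\Lambda(y-1).$$
As $\mathbb P(Z_y\le1)\to\frac12$, we conclude that $f(y)=O(y^{-\gamma})$. ∎

### F. Proof of Theorem 1 for $1<p<2$ and $d=1$

Suppose $\widehat X(y)=y+g(y)$ has risk at most that of $Y$. Taking $x=0$ gives $g(0)=0$. Let $f$ be as in Theorem 2. Because $p<2$, we can fix $\gamma$ with $p/2<\gamma<(p+1)/3$.

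Put $p'=p/(p-1)$ and $\Phi(t)=(p-1)e^{p't}-pe^t+1$. Then $0\le\Phi(t)\le Ct^2e^{p'|t|}$. By Young's inequality,
$$\begin{aligned}E_t(v,g)&:=|v+g|^p-|v|^p-pe^tg\,\psi(v)+|v|^p\Phi(t)\\&\;=|v+g|^p-pe^t(v+g)\psi(v)+(p-1)e^{p't}|v|^p\ \ge\ 0.\end{aligned}$$

For small $\varepsilon>0$, all $x>0$ and $j\in\{0,2\}$,
$$\mathbb E_x\big[|Y-x|^{p+j}e^{p'\varepsilon|Y-x|}1_{Y\ge1}\big]\le C(x+x^{1+p/2})\,e^{\varepsilon x/2}. \tag{16}$$
For $x\le1$ this follows from $P(y|x)\le x/y!$ for $y\ge1$. For $x\ge1$ it follows from the Cauchy–Schwarz inequality and the bound $\mathbb E_xe^{2p'\varepsilon|Y-x|}\le2e^{C\varepsilon^2x}$.

Now take $v=y-x$, $t=\varepsilon(x-y)$ and $g=g(y)$. Integrate $E_t$ against $e^{-\varepsilon x}P(y|x)f(x)\,dx$, and then sum over $y\ge1$.

- The term linear in $g$ vanishes for each $y$ by (1), since $e^te^{-\varepsilon x}=e^{-\varepsilon y}$.
- The term $|v|^p$ has a finite total by (16). The difference $|v+g|^p-|v|^p$ has a nonpositive total, by the risk assumption and $g(0)=0$.

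Bounding the remaining term by (16), we get
$$\sum_{y\ge1}\int E_{\varepsilon(x-y)}\big(y-x,g(y)\big)e^{-\varepsilon x}P(y|x)f(x)\,dx\le C\varepsilon^2\int(x+x^{1+p/2})e^{-\varepsilon x/2}f(x)\,dx.$$
The right side is $O(\varepsilon^{\gamma-p/2})$, which tends to $0$. By Fatou's lemma, for each $y\ge1$ we have $E_0(y-x,g(y))=0$ for almost every $x$. Strict convexity of $|\cdot|^p$ forces $g(y)=0$. ∎

### G. Proof of Theorem 3

Let $s=0$ in case (a) and $s=1-p/2$ in case (b). In both cases $s+(p-2)/6>0$. By Lemma 2(a), we can choose $K\in\mathbb N$ so that $\mathbb E_x[\psi(Y-x)Y^s]>0$ for all $x\ge K$. Put
$$G(y)=y^s1_{y\ge K},\qquad A(x)=\mathbb E_x[\psi(Y-x)G(Y)],\qquad\alpha(x)=\mathbb P_x(Y\ge K).$$
Then $A(x)>0$ for all $x>0$. Indeed, for $x<K$ every term with $y\ge K$ is positive, and for $x\ge K$ the truncation removes only nonpositive terms. Also, $A/\alpha\to K^{p-1+s}$ as $x\downarrow0$.

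**Case (a).** For $\varepsilon\le1$, Taylor's theorem bounds the change in risk by
$$-p\varepsilon A(x)+C\varepsilon^2Q(x),\qquad Q(x)=\mathbb E_x\big[(1+|Y-x|)^{p-2}1_{Y\ge K}\big].$$
The ratio $Q/A$ is continuous on $(0,\infty)$ and bounded near $0$. It is bounded near $\infty$ by Lemma 2(a), since $Q=O(x^{p/2-1})$. So a small $\varepsilon$ lowers the risk at every $x>0$. At $x=0$ the risk is unchanged.

**Case (b).** If $x_1x_2=0$, then (3) equals $Y$ almost surely. We therefore assume $x_1,x_2>0$.

**Step 1: the choice of $L$.** Lemma 2(a) gives $A(x)\to\frac23\kappa s$ as $x\to\infty$. Hence $c\alpha\le A\le C\alpha$ on $(0,\infty)$. Let $\beta(x)=\mathbb P_x(Y\ge L)$. As $L\to\infty$, the ratio $\beta/\alpha$ tends to $0$ uniformly on bounded sets. So we can fix $L>K$ with
$$A(x)\ge0.6\,\kappa s\,\beta(x),\qquad x>0. \tag{17}$$
From here on, constants may depend on $K$ and $L$, but not on $x$, $M$ or $\varepsilon$.

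Put $V_i=Y_i-x_i$. Let $\|\cdot\|_j$ denote the $L^j$ norm conditional on $\{Y_1\ge K,\ Y_2\ge L\}$, an event of probability $\alpha(x_1)\beta(x_2)$. Then
$$\|V_i\|_j\le C_j(1+x_i)^{1/2},\qquad\|G(Y_1)\|_j\le C_j(1+x_1)^s, \tag{18}$$
and the conditional mass function of $Y_1$ is at most $C(1+x_1)^{-1/2}$. For $x_i\ge1$, these bounds hold because the condition on $Y_i$ has probability bounded below. For $x_i\le1$, the conditional law of $Y_i$ is stochastically smaller than at $x_i=1$.

Using Lemma 2(a) for large $x$ and (18) for bounded $x$, we also have
$$A_1(x):=\mathbb E_x\big[|Y-x|^pG(Y)\big]\le1.1\,\kappa x\,\beta(x)+C\alpha(x). \tag{19}$$

**Step 2: the first-order gain.** Write (3) as $\widehat X_i=Y_i-\varepsilon g_i$, where $0\le g_i\le1$. Let $T=M+x_1+x_2$ and $V=V_1+V_2$. Then
$$T^sg_1=G(Y_1)1_{Y_2\ge L}\,U,\qquad U=\Big(1+\frac VT\Big)^{-s}=1-\frac{sV}T+\mathcal R.$$
The remainder satisfies $|\mathcal R|\le C(V^2/T^2+V^4/T^3)$. For $V\ge-T/2$ this is Taylor's theorem. Otherwise it follows from $U\le T$ and $T/2<|V|\le T$. Thus (18) gives
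$$\|\mathcal R\|_j\le C_j/T,\qquad\|U\|_j\le C_j,\qquad\|\psi(V_1)G(Y_1)\|_2\le C\sqrt T.$$
Treating the term in $V_2$ by independence, and the term in $\mathcal R$ by the Cauchy–Schwarz inequality, we obtain
$$T^s\,\mathbb E[g_1\psi(V_1)]\ge A(x_1)\beta(x_2)-\frac sTA_1(x_1)\beta(x_2)-\frac C{\sqrt T}\,\alpha(x_1)\beta(x_2).$$

Let $\Sigma=A(x_1)\beta(x_2)+A(x_2)\beta(x_1)>0$. Add the symmetric bound for the second coordinate. Then (19), $x_1+x_2\le T$ and $\alpha\le CA$ give
$$T^s\sum_i\mathbb E[g_i\psi(V_i)]\ge\Sigma-1.1\,\kappa s\,\beta(x_1)\beta(x_2)-\frac{C\,\Sigma}{\sqrt M}.$$
By (17), $\Sigma\ge1.2\,\kappa s\,\beta(x_1)\beta(x_2)$. So we can fix $M$ such that
$$\sum_i\mathbb E[g_i\psi(V_i)]\ge\frac{T^{-s}\,\Sigma}{24}. \tag{20}$$

**Step 3: the remainder.** For $0\le t\le1$,
$$|v-t|^p-|v|^p+pt\,\psi(v)\le Ct^p(1+|v|)^{-2s}.$$
This follows from Hölder continuity of $\psi$ when $|v|\le2$, and from Taylor's theorem otherwise.

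Since $2s<1$, we can pick $j>1$ with $2sj<1$. Split at $|V_1|=\sqrt{1+x_1}$ and use the bound on the conditional mass function. This gives
$$\big\|(1+|V_1|)^{-2s}\big\|_j\le C(1+x_1)^{-s}.$$
Hölder's inequality, (18) and the bound on $U$ now yield
$$\mathbb E\big[g_1(1+|V_1|)^{-2s}\big]\le CT^{-s}\alpha(x_1)\beta(x_2)\le CT^{-s}\Sigma,$$
and likewise for the second coordinate. Take $t=\varepsilon g_i$ with $\varepsilon\le1$, so that $t^p\le\varepsilon^pg_i$. Together with (20), this gives
$$R_p(x,\widehat X)-R_p(x,Y)\le T^{-s}\,\Sigma\,\Big(-\frac{p\varepsilon}{24}+C\varepsilon^p\Big).$$
Since $p>1$, the right side is negative for a small $\varepsilon$ that does not depend on $x$. This proves Theorem 3 and completes the proof of Theorem 1. ∎

## IV. Examples

- **Quartic loss.** For $p=4$, one can take $K=1$ and $\varepsilon=\frac13$ in Theorem 3(a). Indeed, $\mathbb E_x(Y-x)^2=\mathbb E_x(Y-x)^3=x$, so the change in risk from using $(Y-\varepsilon)_+$ is at most $-4\varepsilon x+6\varepsilon^2x+\varepsilon^4(1-e^{-x})\le-\frac{53}{81}x$.

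- **Squared error.** For $p=2$ we have $B_y(\tau)=e^\tau-1-1/y$, and $r(d\tau)=e^{-\tau}d\tau$ solves (12). Then (10) gives $f(x)=1/x$, and (2) is the conjugate gamma prior. For $1<p<2$, the prior (2) is a scale mixture of gamma densities of shape $1+b/a$.

- **Why $p=1$ is different.** The following heuristic is not used in the proofs. For $1\le p<2$, a smooth prior $x^{\theta-1}$ matches the estimator $y$ at large counts only if $\theta=(2-p)/3$. Tilting by $e^{-\varepsilon x}$ in $d$ coordinates gives an excess integrated risk of order $\varepsilon^{(2-p)(1/2-d/3)}$, which tends to zero only for $d=1$. This predicts the right answer for $1<p<2$ and the wrong one for $p=1$. At $p=1$ the estimate (8) fails, because $\psi$ has a jump. A lattice prior rounds the median to an integer, and so permits $\theta=0$ in place of $\theta=\frac13$.

## V. Conclusion

Among all $L^p$ losses with $p\ge1$, absolute error is the only one under which Poisson counts are admissible in every dimension. The reason is a discrete linearity-inducing prior of the kind introduced in [1]. The first inadmissible dimension is two for $1<p<2$, three for $p=2$, and one for $p>2$.

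We have not determined how large the improvement in risk can be. The nonconvex range $p<1$, losses with parameter-dependent weights, and the existence of linearity-inducing priors for $p>2$ are also left open.
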